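# Cross-Fitted Anderson–Rubin Inference with Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng (2026) proves that the clustered cross-fitted Anderson–Rubin test has uniformly correct asymptotic size when the clusters are i.i.d., their number diverges, the number of instruments is fixed, and the score covariance is uniformly nonsingular. We show that the same statistic, with a sign-change critical value, needs none of these four restrictions. The main result is a finite-sample bound on the size error. The bound is small when the nuisance estimates are accurate and each cluster either has low leverage or has a score close to a symmetric law with a density. It covers many small clusters, a few large clusters, and mixtures in which the variances differ by arbitrary orders of magnitude. In particular, if large clusters obey a central limit theorem, size is asymptotically exact whenever the number of clusters times the smallest cluster size diverges. When all leverages vanish, the test is equivalent to the chi-squared test.

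## 1. Introduction

Cross-fitted orthogonal scores allow the controls in a partially linear instrumental-variables (PLIV) model to be handled by machine learning (Chernozhukov et al., 2018). Combined with the Anderson–Rubin (AR) statistic, they give confidence sets that do not rely on a strong first stage. Theorem 1 of Meng (2026) establishes this for $G\to\infty$ i.i.d. clusters, a fixed number of instruments, and a uniformly nonsingular score covariance.

Many clustered designs are far from that limit. There may be only a handful of regions, or a few very large regions among many small ones. The estimated score covariance then stays random, and the statistic is not approximately chi-squared. Fixed-$G$ theory treats a few large clusters of comparable size. It does not cover the designs between the two limits.

We keep the statistic and compare it with its values under sign changes of the cluster scores. With $d$ instruments and $q\in(2,3]$ moments, the resulting $p$-value satisfies

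$$
\sup_{\alpha\in[0,1]}\big|P\{p(\tau_0)\le\alpha\}-\alpha\big|\le C\,d\,\Big(\max_c\min\{\gamma_c,h_c\}+\rho\Big)^{(q-2)/(20q)} .
$$

Here $\gamma_c$ is at most the distance of the standardized score of cluster $c$ from normality, $h_c$ is a leverage, and $\rho$ measures nuisance error. The constant depends only on a moment bound. There are three contributions.

- **Validity uniformly in the number of clusters.** Theorem 1 proves this bound in a more general form, which also allows non-normal symmetric limits. It places no bound on the eigenvalues or relative scales of the cluster covariances. Corollary 1 deduces asymptotically exact size under $G\min_c n_c\to\infty$, where $n_c$ is the size of cluster $c$.

- **Nuisance conditions for large clusters.** The learners need only be consistent and satisfy a product rate at an effective sample size between $G$ and the number of observations (Proposition 2). No stability or complexity condition is imposed.

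- **Relation to the chi-squared test.** The two tests agree when leverage vanishes, which recovers the conclusion of Meng's theorem. With one instrument and approximately normal large clusters, the chi-squared test is asymptotically conservative for any $G$ (Proposition 3). In the Gaussian limit experiment, exact size forces a sign-change calibration (Proposition 4).

### 1.1 Related literature

The statistic and the cross-fitting protocol are those of Meng (2026), which builds on unpublished work by Çetin. Ma (2026) gives orthogonalized AR inference for i.i.d. observations. Hansen and Lee (2019) and Djogbenou et al. (2019) allow heterogeneous and growing clusters, provided that none dominates. Ligtenberg (2023) and Huo et al. (2026) treat many instruments with many clusters.

The closest result for few clusters is due to Wang and Zhang (2024), who build on Canay et al. (2017, 2021). They apply sign changes to the studentized AR statistic, so the calibration used here is not new. Their theory has linear controls, fixed $G$, positive limiting cluster shares, and positive definite Gaussian limits. Ibragimov and Müller (2010) give conservative scalar inference for fixed $G$.

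Sign-change tests are also known to be valid when every summand is negligible (Romano, 1990). Halkiewicz (2026) obtains this guarantee and, separately, exactness under symmetry in fixed-effect regressions. Toulis (2019) studies finite-sample properties of approximate randomization tests. Chiang et al. (2023) show that the wild bootstrap can fail when large, strongly dependent clusters dominate. To our knowledge, no earlier result gives a single guarantee for the AR statistic across the few-cluster, many-cluster, and mixed regimes.

The proof borrows two ideas from theoretical computer science. One is the leverage-reducing reweighting of Cohen et al. (2015). The other is a bound on the derivatives of Gaussian polynomials due to Kelley and Meka (2022), following Kane (2014).

Section 2 introduces the model and the two cluster characteristics. Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Appendix.

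## 2. Model and Sampling Conditions

### 2.1 Setup

Observations $O_i=(Y_i,D_i,Z_i,W_i)$, $i\le n$, with $Z_i\in\mathbb R^d$, satisfy

$$
Y_i=\tau_0D_i+g_0(W_i)+\zeta_i,\qquad E[\zeta_i\mid Z_i,W_i]=0,\qquad E[Z_i\mid W_i]=\pi_0(W_i).
$$

Nothing is assumed about instrument relevance. The observations fall into $G$ clusters. Put $\tilde Z_i=Z_i-\pi_0(W_i)$ and define the oracle scores and their covariances,

$$
S_c=\sum_{i\in c}\tilde Z_i\zeta_i,\qquad \Sigma_c=\operatorname{Var}(S_c).
$$

**Condition D1.** The $S_c$ are independent and have mean zero. For some $q\in(2,3]$ and $M\ge1$, we have $E|v'S_c|^q\le M(v'\Sigma_cv)^{q/2}$ for all $v\in\mathbb R^d$ and all $c$.

The matrices $\Sigma_c$ may be unequal and singular. We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms. A superscript $+$ on a matrix denotes the Moore–Penrose inverse. The 1-Wasserstein distance between the laws of two random vectors is $\mathcal W$, and $N$ denotes a standard normal vector.

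### 2.2 Asymmetry and leverage of a cluster

Write $\Sigma_c=B_cB_c'$ with $B_c$ of full column rank, and define the standardized score $y_c$ by $S_c=B_cy_c$. For $\sigma\in(0,1]$, let

$$
\gamma_c(\sigma)=\sigma^{-1}\inf_A\mathcal W(y_c,\ A+\sigma N).
$$

The infimum is over random vectors $A$ that are independent of $N$ and have the same law as $-A$. Set $\gamma_c(\sigma)=0$ if $\Sigma_c=0$. Taking $A=0$ gives $\gamma_c(1)\le\mathcal W(y_c,N)$. Smaller values of $\sigma$ accommodate other symmetric laws with a density, such as those generated by common shocks.

For leverage, call $\omega\in[0,1]^G$ *$\eta$-balanced* if

$$
\omega_l\operatorname{tr}(\Gamma_\omega^+\Sigma_l)\le\eta\quad\text{for all }l,\qquad\text{where }\Gamma_\omega=\sum_l\omega_l\Sigma_l .
$$

Define

$$
h_c=\inf\{\eta>0:\text{some $\eta$-balanced $\omega$ has }\omega_c=1\},\qquad
\Delta(\sigma)=\max_c\min\{\gamma_c(\sigma),h_c\}.
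$$

Thus $h_c$ is small when cluster $c$ is one of many comparable contributors after the dominant clusters have been scaled down. Neither $\sigma$ nor the weights are used to compute the test.

**Proposition 1 (Balanced weights).**

1. *For every $\eta>0$ there is a coordinatewise largest $\eta$-balanced vector, and at most $d/\eta$ of its entries are below one.*
2. *For every $c$, $h_c\le\bar h:=\max_l\operatorname{tr}\{(\sum_j\Sigma_j)^+\Sigma_l\}$. With identically distributed clusters, $\bar h\le d/G$.*
3. *If $\kappa>0$ and $\Sigma_c\preceq\kappa\Sigma_l$ for $k$ indices $l$, then $h_c\le(1+\kappa)d/k$.*

## 3. Estimation and Inference

### 3.1 Cross-fitted scores

Whole clusters are assigned to $K$ folds. For each observation, $\hat\mu$, $\hat r$, and $\hat\pi$ denote regressions of $Y$, $D$, and $Z$ on $W$ that are fitted and selected outside its fold. For a candidate value $t$, put

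$$
\hat S_c(t)=\sum_{i\in c}\{Z_i-\hat\pi(W_i)\}\big[Y_i-\hat\mu(W_i)-t\{D_i-\hat r(W_i)\}\big],\qquad R_c=\hat S_c(\tau_0)-S_c .
$$

**Condition D2.** There are $\rho\ge0$ and an event $\mathcal G$ with $P(\mathcal G)\ge1-\rho$ such that, for all nonrandom $v_1,\dots,v_G\in\mathbb R^d$,

$$
E\Big[1_{\mathcal G}\Big(\sum_cv_c'R_c\Big)^2\Big]\le\rho^2\sum_cv_c'\Sigma_cv_c .
$$

The remainders may depend on one another and on the oracle scores. On $\mathcal G$, D2 forces $R_c$ to lie in the range of $\Sigma_c$ almost surely.

To verify D2, measure within-cluster dependence by a number $\nu_c\in[1,n_c]$ such that

$$
\operatorname{Var}\sum_{i\in c}\phi_i(O_i)\le\nu_c\sum_{i\in c}\operatorname{Var}\phi_i(O_i)
$$

for all square-integrable $\phi_i$. The choice $\nu_c=n_c$ is always available. Put $n_{\rm eff}=\sum_cn_c/\nu_c$, $\dot\pi=\hat\pi-\pi_0$, and $\dot g=\hat\mu-\tau_0\hat r-g_0$.

**Proposition 2 (Nuisance rates).** *Let the clusters be independent, with nonrandom sizes and folds. Suppose that $\Sigma_c\succeq\kappa^{-1}\nu_cn_cI$, $E[\zeta_i^2\mid W_i]\le\kappa$, and $E[|\tilde Z_i|^2\mid W_i]\le\kappa$. Let $\mathcal T_k$ be the training information for fold $k$. Suppose that, on an event $\mathcal G_k\in\mathcal T_k$ and for all $i$ in fold $k$,*

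$$
|\dot\pi(W_i)|^2\le\kappa,\qquad E[|\dot\pi(W_i)|^2\mid\mathcal T_k]\le\delta_\pi^2,\qquad E[\dot g(W_i)^2\mid\mathcal T_k]\le\delta_g^2 .
$$

*Then D2 holds with*

$$
\rho=\sum_k\{1-P(\mathcal G_k)\}+\big[K\kappa\{6\kappa(\delta_\pi^2+\delta_g^2)+n_{\rm eff}\,\delta_\pi^2\delta_g^2\}\big]^{1/2}.
$$

### 3.2 Identification-robust inference

Fix a nonrandom matrix $\Lambda\succeq0$. For $s\in\{-1,1\}^G$, let

$$
\mathrm{AR}(t;s)=\Big(\sum_cs_c\hat S_c(t)\Big)'\Big(\Lambda+\sum_c\hat S_c(t)\hat S_c(t)'\Big)^+\Big(\sum_cs_c\hat S_c(t)\Big).
$$

Write $\mathrm{AR}(t)$ when all signs equal one. With $\Lambda=0$ this is Meng's statistic. A positive definite $\Lambda$ gives a nontrivial statistic when $d\ge G$.

Let $\varepsilon$ be uniform on $\{-1,1\}^G$ and $U$ uniform on $[0,1]$, independent of each other and of the data. With $P_\varepsilon$ denoting the average over $\varepsilon$, define

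$$
p(t)=P_\varepsilon\{\mathrm{AR}(t;\varepsilon)>\mathrm{AR}(t)\}+U\,P_\varepsilon\{\mathrm{AR}(t;\varepsilon)=\mathrm{AR}(t)\}.
$$

The learners are not refitted under sign changes. The last condition only excludes designs in which the matrix being inverted is necessarily singular.

**Condition D3.** $\Lambda+\sum_cv_cv_c'$ is nonsingular for some vectors $v_c\in\operatorname{range}(\Sigma_c)$.

**Theorem 1 (Validity for any number of clusters).** *Under D1–D3, for all $G\ge1$, $d\ge1$, and $\sigma\in(0,1]$,*

$$
\sup_{\alpha\in[0,1]}\big|P\{p(\tau_0)\le\alpha\}-\alpha\big|\le C\,d\,\{\Delta(\sigma)+\rho/\sigma\}^{(q-2)/(20q)},\tag{1}
$$

*where $C$ depends only on $M$. Hence the coverage of $\{t:p(t)>\alpha\}$ differs from $1-\alpha$ by at most the right side of (1).*

Setting $U=1$ gives a nonrandomized test whose size exceeds $\alpha$ by at most the same bound. Since (1) is a finite-sample statement, $d$ may grow as long as its right side vanishes. The next result specializes it to fixed $d$.

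**Corollary 1 (Cluster sizes).** *Fix $d$, $q$, and $M$. Let $\mathcal P_n$ be classes of designs satisfying D1–D3, with $\rho\to0$ uniformly. Then*

$$
\sup_{P\in\mathcal P_n}\sup_{\alpha\in[0,1]}\big|P\{p(\tau_0)\le\alpha\}-\alpha\big|\to0
$$

*if either of the following holds uniformly over $\mathcal P_n$.*

*(a) $\bar h\to0$, as with $G\to\infty$ i.i.d. clusters.*

*(b) The sizes are nonrandom, $G\min_cn_c\to\infty$, and every cluster satisfies*

$$
\kappa^{-1}I\preceq\Sigma_c\preceq\kappa n_c^2I,\qquad
\inf_{\varphi\in\mathcal F}\mathcal W(\Sigma_c^{-1/2}S_c,\varphi)\le\bar\gamma(n_c).
$$

*Here $\kappa\ge1$ is fixed, $\bar\gamma(m)\downarrow0$ as $m\to\infty$, and $\mathcal F$ is a fixed $L^1$-compact family of symmetric densities.*

When $\mathcal F$ consists of the standard normal density, the last requirement is a central limit theorem within large clusters. Part (b) allows fixed $G$. It also allows one cluster to contain almost the whole sample while the others are skewed singletons.

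Two examples, both with $d=1$ and $\Lambda=0$, show why $h_c$ and $\gamma_c$ take the form they do.

*The variance share of a cluster cannot replace $h_c$.* Let $R_c=0$. Give two singleton clusters the score $2$ with probability $1/3$ and $-1$ otherwise. Give the other $G-2\ge1$ clusters centered normal scores with arbitrarily large variances. At $\alpha=2^{1-G}$ the test rejects exactly when all scores have the same sign. This has probability $2^{2-G}(1/9+4/9)=10\alpha/9$, however small the share of the two singletons. In particular, $n\to\infty$ cannot replace $G\min_cn_c\to\infty$.

*Symmetry alone does not survive nuisance estimation.* Let $G=3$, let $S_c=\pm1$ with equal probabilities, and let $R_c=\rho/\sqrt3$ for an arbitrarily small $\rho>0$. Among the four sign patterns modulo a global sign, the observed statistic ranks first when the scores agree in sign. It ranks second when exactly two are positive, and last otherwise. The rejection probability at level $1/2$ is therefore $5/8$.

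### 3.3 Comparison with chi-squared critical values

In this subsection $\Lambda=0$. Let $Q_d(x)=P(\chi^2_d>x)$, and let $\hat h_c(t)=\hat S_c(t)'\{\sum_l\hat S_l(t)\hat S_l(t)'\}^{-1}\hat S_c(t)$ be the sample leverage.

**Proposition 3 (The chi-squared test).**

1. *For every sample and every $t$ at which the inverse exists, $|p(t)-Q_d(\mathrm{AR}(t))|\le Cd^{5/4}\max_c\hat h_c(t)^{1/2}$, with $C$ absolute.*
2. *In case (a) of Corollary 1, $\sup_{\mathcal P_n}|P\{\mathrm{AR}(\tau_0)>\chi^2_{d,1-\alpha}\}-\alpha|\to0$.*
3. *Let $d=1$ and $0<\alpha\le0.08$. Suppose D1–D3 hold with fixed $q$ and $M$, and that $\rho+\max_c\min\{\mathcal W(y_c,N),h_c\}\to0$ uniformly over $\mathcal P_n$. Then*
$$\limsup_n\sup_{\mathcal P_n}P\{\mathrm{AR}(\tau_0)>\chi^2_{1,1-\alpha}\}\le\alpha .$$

Part 1 holds at false values of $t$ as well, so sign changes cost no asymptotic power when the sample leverages vanish. Part 2 is the conclusion of Meng's Theorem 1. Part 3 shows that the unchanged test keeps its level in the just-identified case without $G\to\infty$.

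The last result explains the choice of calibration when $G$ is small. Its proof adapts the argument of Lehmann and Stein (1949).

**Proposition 4 (Exact tests in the Gaussian limit).** *Let $G>d$, and let the observed scores be independent $N(m_c,\Sigma_c)$ with $\Sigma_c\succ0$. Call a test exact if it rejects with probability $\alpha$ whenever all $m_c=0$, whatever the $\Sigma_c$. Then every exact test averages to $\alpha$ over the sign changes of almost every sample. Among exact tests invariant to nonsingular linear transformations of the instruments, the test $p\le\alpha$ is most powerful against every alternative with a common mean and covariance.*

## 4. Discussion and Conclusion

Exact cross-fitted AR inference does not require a choice between few-cluster and many-cluster asymptotics. One test covers both, together with designs in which several scales coexist. The proof of Theorem 1 uses only D1–D3. It therefore also applies to weighted or generated-instrument scores that satisfy these conditions, and it can be applied conditionally on cluster sizes.

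The results have limits. The product rate for the nuisances is retained, and clusters with high leverage must have nearly symmetric scores. The exponent in (1) is small and has not been optimized, so the bound establishes uniformity but is not a numerical guide to accuracy.

Finally, Meng's Conditions C1–C8 appear in a supplement that is not part of the posted paper. Our comparison rests on their description in the main text, and we do not claim a line-by-line implication from them to D1–D3.

## Appendix A. Proofs

Throughout, $C$ denotes a constant that depends at most on $M$.

### A.1 Auxiliary results

The sign function takes values in $\{-1,0,1\}$.

**Lemma 1.** *For a polynomial $F$ of degree at most $k$, in any number of variables, and for $\delta>0$,*

$$
P\{\operatorname{sign}F(N+v)\ne\operatorname{sign}F(N)\text{ for some }|v|\le\delta\}\le Ck^3\delta .
$$

*Proof.* The case $F\equiv0$ is trivial. Otherwise $F(N)\ne0$ almost surely. Kelley and Meka (2022, Lemma 1.6 of the arXiv version) prove that, with probability at least $1-u$,

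$$
\|\nabla^jF(N)\|_F\le(C_0k^3/u)\,\|\nabla^{j-1}F(N)\|_F\qquad\text{for all }1\le j\le k,
$$

where $C_0$ is absolute. Take $u=2C_0k^3\delta$, which we may assume is below one. On this event, Taylor's formula gives $|F(N+v)-F(N)|\le\sum_{j=1}^k2^{-j}|F(N)|<|F(N)|$ for all $|v|\le\delta$. ∎

**Lemma 2.** *Let $X$ be the sum of a $N(0,b_0^2)$ variable and variables $\pm b_j$, $j\ge1$, with fair signs, all independent. For $\lambda>0$,*

$$
P(|X|\le\lambda)\le C\lambda\Big\{b_0^2+\sum_{j\ge1}\min(b_j^2,\lambda^2)\Big\}^{-1/2}.
$$

*Proof.* Let $\mathcal Q(X,\lambda)=\sup_xP(x\le X\le x+\lambda)$. The Kolmogorov–Rogozin inequality (see Esseen, 1966) states that, for independent $X_j$ and $0<\lambda_j\le\lambda$,

$$
\mathcal Q\Big(\sum_jX_j,\lambda\Big)\le C\lambda\Big[\sum_j\lambda_j^2\{1-\mathcal Q(X_j,\lambda_j)\}\Big]^{-1/2}.
$$

Apply it to the nonzero signed terms with $\lambda_j=\min(|b_j|,\lambda)$, for which $\mathcal Q(X_j,\lambda_j)=1/2$. The Gaussian term alone gives the bound $C\lambda/|b_0|$. Take the smaller of the two bounds. ∎

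**Lemma 3.** *Let $x_c$ be independent centered vectors of dimension at most $d$. Put $\Theta=\sum_cEx_cx_c'$ and suppose $\sum_cE|x_c|^q\le\ell$. Then:*

1. $\mathcal W\big(\sum_cx_c,\ N(0,\Theta)\big)\le C\sqrt d\,\ell^{1/q}$.
2. $E\big\|\sum_cx_cx_c'-\Theta\big\|\le2\ell^{2/q}$.
3. *The expected $\mathcal W$-distance between $N(0,\Theta)$ and the conditional law of $\sum_c\varepsilon_cx_c$ given $(x_c)$ is at most $C\sqrt d\,\ell^{1/q}$.*

*Proof.* For a 1-Lipschitz $\psi$, put $\psi_s(x)=E\psi(x+sN)$. Then $|\psi_s-\psi|\le s\sqrt d$, and the second and third directional derivatives of $\psi_s$ are bounded by $1/s$ and $2/s^2$. Its second-order Taylor remainder at an increment $x$ is therefore at most $Cs^{1-q}|x|^q$.

A centered Gaussian vector with the covariance of $x_c$ has $q$th absolute moment at most $3E|x_c|^q$. Replacing the summands one at a time bounds the distance in part 1 by $2s\sqrt d+Cs^{1-q}\ell$. Take $s=\ell^{1/q}$.

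For part 2, symmetrization in the Frobenius norm gives the bound $2E(\sum|x_c|^4)^{1/2}\le2E(\sum|x_c|^q)^{2/q}\le2\ell^{2/q}$.

For part 3, apply part 1 conditionally, with $\hat\Theta=\sum x_cx_c'$ in place of $\Theta$. The distance between $N(0,\hat\Theta)$ and $N(0,\Theta)$ is at most $\|\hat\Theta^{1/2}-\Theta^{1/2}\|_F\le\sqrt d\,\|\hat\Theta-\Theta\|^{1/2}$. Part 2 and Jensen's inequality finish the proof. ∎

### A.2 Proofs of Propositions 1 and 2

*Proposition 1.* For $\lambda>0$, let $\mathcal B_\lambda$ be the set of $\omega\in[0,1]^G$ such that

$$
\omega_l\operatorname{tr}\{(\lambda I+\Gamma_\omega)^{-1}\Sigma_l\}\le\eta\quad\text{for all }l.\tag{2}
$$

These sets are compact, contain zero, and shrink as $\lambda\downarrow0$. The range of $\omega_l\Sigma_l$ lies in that of $\Gamma_\omega$, so their intersection is the set of $\eta$-balanced vectors.

Raising one weight relaxes all the other constraints. Hence $\mathcal B_\lambda$ is closed under coordinatewise maxima and has a largest element $\omega^\lambda$. Moreover, (2) holds with equality whenever $\omega_l^\lambda<1$. The left sides of (2) sum to less than $d$, so at most $d/\eta$ entries of $\omega^\lambda$ are below one.

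As $\lambda\downarrow0$, $\omega^\lambda$ decreases to a limit that lies in every $\mathcal B_\lambda$ and dominates every balanced vector. The sets $\{l:\omega_l^\lambda<1\}$ are nested, so the count persists in the limit. This proves part 1. Part 2 follows by taking all weights equal to one.

For part 3, take $\eta=(1+\kappa)d/k$. At least $k-d/\eta=k\kappa/(1+\kappa)$ of the $k$ indices have $\omega_l^\lambda=1$. Thus $\Gamma_{\omega^\lambda}\succeq k\Sigma_c/(1+\kappa)$, and constraint $c$ in (2) is strict. Therefore $\omega^\lambda_c=1$ for all $\lambda$. ∎

*Proposition 2.* The remainder $R_c$ is the sum over $i\in c$ of

$$
-\dot\pi(W_i)\zeta_i-\tilde Z_i\dot g(W_i)+\dot\pi(W_i)\dot g(W_i).
$$

Condition on $\mathcal T_k$ and work on $\mathcal G_k$. Each such term in fold $k$ has second moment at most $6\kappa(\delta_\pi^2+\delta_g^2)$. Its first two parts are centered, so its mean has norm at most $\delta_\pi\delta_g$. The clusters in the fold are conditionally independent. With sums over that fold,

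$$
E\Big[\Big(\sum v_c'R_c\Big)^2\,\Big|\,\mathcal T_k\Big]\le6\kappa(\delta_\pi^2+\delta_g^2)\sum\nu_cn_c|v_c|^2+\delta_\pi^2\delta_g^2\Big(\sum n_c|v_c|\Big)^2 .
$$

Now $(\sum n_c|v_c|)^2\le n_{\rm eff}\sum\nu_cn_c|v_c|^2$ and $\nu_cn_c|v_c|^2\le\kappa v_c'\Sigma_cv_c$. Take $\mathcal G=\bigcap_k\mathcal G_k$ and apply Cauchy–Schwarz across the $K$ folds. ∎

### A.3 Proof of Theorem 1

We couple the data to a reference experiment whose $p$-value is exactly uniform. We then show that the comparison of the observed and sign-changed statistics rarely has different outcomes in the two experiments.

We may assume $\rho>0$, by taking a limit, and $e:=\Delta(\sigma)+\rho/\sigma<1$. Put

$$
\eta=\sqrt e,\qquad\theta=e^{(q-2)/(10q)} .
$$

Then $e\le\theta^{30}$ and $\eta^{1/2-1/q}=\theta^{5/2}$. Write $\hat S_c=\hat S_c(\tau_0)$.

**Step 1: Separating the clusters.** Let $\omega$ be the largest $\eta$-balanced vector. Put $\mathcal L=\{c:\omega_c<1\}$ and $\mathcal S=\{c:\omega_c=1\}$. By Proposition 1, $|\mathcal L|\le d/\eta$. Each $c\in\mathcal L$ has $h_c\ge\eta>\Delta(\sigma)$, and hence $\gamma_c(\sigma)<e$.

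Write $\Gamma_\omega=JJ'$ with $J$ of full column rank, and put $x_c=\sqrt{\omega_c}\,J^+S_c$. Then $\sum_cEx_cx_c'=I$ and $E|x_c|^2\le\eta$. By D1 and Minkowski's inequality, $E|x_c|^q\le M(E|x_c|^2)^{q/2}$. Consequently

$$
\ell:=\sum_cE|x_c|^q\le Md\,\eta^{q/2-1},\qquad\ell^{1/q}\le C\sqrt d\,\theta^{5/2}.\tag{3}
$$

Let $\Theta=\sum_{c\in\mathcal S}Ex_cx_c'$. If $\Gamma_\omega=0$, take $J=0$ instead. In that case $\hat S_c=0$ on $\mathcal G$ for $c\in\mathcal S$, all terms below that involve $J$ vanish, and Step 4 is not needed.

**Step 2: The reference experiment.** We make three couplings, each with its own independent auxiliary randomness.

- For each $c\in\mathcal L$, construct from $S_c$ a pair $(A_c,N_c)$, with $A_c$ symmetric and $N_c$ standard normal and independent of $A_c$. Choose it so that $z_c=A_c+\sigma N_c$ satisfies $E|z_c-y_c|\le\sigma e$.
- From $(S_c)_{c\in\mathcal S}$, construct $\xi\sim N(0,\Theta)$ with $E|\sum_{\mathcal S}x_c-\xi|\le Cd\theta^{5/2}$.
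- From $(S_c,\varepsilon_c)_{c\in\mathcal S}$, construct $\xi^\ast$ with conditional law $N(0,\Theta)$ given $(S_c)_{c\in\mathcal S}$ and with $E|\sum_{\mathcal S}\varepsilon_cx_c-\xi^\ast|\le Cd\theta^{5/2}$.

The last two exist by Lemma 3 and (3). The conditional coupling can be chosen measurably (Villani, 2009, Corollary 5.22).

Let $\mathcal D$ be generated by the data, the fitted learners, $(A_c,N_c)_{c\in\mathcal L}$, and $\xi$. Then $(\varepsilon_{\mathcal L},\xi^\ast)$ is independent of $\mathcal D$. The pairs $(A_c,N_c)$, $\xi$, $\xi^\ast$, and $\varepsilon_{\mathcal L}$ are mutually independent.

For an argument $v=(v_c)_{c\in\mathcal L}$, define

$$
V(v)=\Lambda+J\Theta J'+\sum_{c\in\mathcal L}B_cv_cv_c'B_c',\qquad
a_\pm(v)=\sum_{c\in\mathcal L:\ \varepsilon_c=\pm1}B_cv_c+\tfrac12J(\xi\pm\xi^\ast),
$$

and put $f=a_+'V^{-1}a_-$. Since $J\Theta J'=\sum_{\mathcal S}\Sigma_c$, D3 makes $\det V$ a nonzero polynomial. The vector $z=(z_c)$ has a density, so $V(z)$ is nonsingular almost surely. At $v=z$, put

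$$
T=(a_++a_-)'V^{-1}(a_++a_-),\qquad T^\ast=(a_+-a_-)'V^{-1}(a_+-a_-).
$$

Then $T-T^\ast=4f(z)$. The vectors in these two forms are $\sum_{\mathcal L}B_cz_c+J\xi$ and $\sum_{\mathcal L}\varepsilon_cB_cz_c+J\xi^\ast$.

Let $\mathcal M$ be generated by the matrices $z_cz_c'$. Given $\mathcal M$, the $z_c$ have independent fair signs. The law of $T$ given $\mathcal M$ therefore equals the law of $T^\ast$ given $\mathcal D$. By the randomized probability integral transform,

$$
p^\circ=P\{f(z)<0\mid\mathcal D\}+U\,P\{f(z)=0\mid\mathcal D\}
$$

is uniform on $[0,1]$.

**Step 3: The observed experiment as a perturbation.** On $\mathcal G$, write $\hat S_c=B_c\hat y_c$ for $c\in\mathcal L$ and $\hat S_c=J\hat x_c$ for $c\in\mathcal S$. Define $u_\pm$ and $\Xi$ by

$$
u_++u_-=\sum_{\mathcal S}\hat x_c-\xi,\qquad u_+-u_-=\sum_{\mathcal S}\varepsilon_c\hat x_c-\xi^\ast,\qquad\Xi=\sum_{\mathcal S}\hat x_c\hat x_c'-\Theta .
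$$

Put $\hat f=\{\mathrm{AR}(\tau_0)-\mathrm{AR}(\tau_0;\varepsilon)\}/4$. On $\mathcal G$,

$$
\hat f=\{a_+(\hat y)+Ju_+\}'\,\{V(\hat y)+J\Xi J'\}^+\,\{a_-(\hat y)+Ju_-\}.
$$

Apply D2 one coordinate at a time. For $c\in\mathcal L$ and any fixed signs $s_l$, each of

$$
E1_{\mathcal G}|\hat y_c-y_c|^2,\qquad E1_{\mathcal G}\sum_{l\in\mathcal S}|\hat x_l-x_l|^2,\qquad E1_{\mathcal G}\Big|\sum_{l\in\mathcal S}s_l(\hat x_l-x_l)\Big|^2
$$

is at most $d\rho^2$. By Cauchy–Schwarz, $E1_{\mathcal G}\|\sum_{\mathcal S}(\hat x_l\hat x_l'-x_lx_l')\|\le3d\rho$. Combine these bounds with the couplings, Lemma 3(2), $|\mathcal L|\le d/\eta$, and $\rho\le\sigma e$. This gives

$$
E1_{\mathcal G}|\hat y-z|\le2\sigma d\sqrt e,\qquad E1_{\mathcal G}\big(|u_+|+|u_-|+\|\Xi\|\big)\le Cd\,\theta^{5/2}.\tag{4}
$$

**Step 4: A margin in the reference experiment.** Suppose $J\ne0$. When a few clusters dominate, $f(z)$ can be arbitrarily small. We therefore compare it with its own sensitivity to the perturbations. Put

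$$
H=J'V^{-1}J,\qquad b_\pm=J'V^{-1}a_\pm,\qquad m=(|b_+|^2+|b_-|^2)^{1/2}.
$$

Call the argument $v$ *stable* if $\det V>0$ and

$$
|f|>\theta m/2,\qquad\theta\|H\|_F<\sqrt d\,m,\qquad\theta m^2<d .\tag{5}
$$

We claim that

$$
P(z\text{ is not stable})\le Cd\,\theta.\tag{6}
$$

For $c\in\mathcal L$, let $w_c=\sqrt{\omega_c}J^+B_cz_c$, so that $Jw_c=\sqrt{\omega_c}B_cz_c$. Let $\mathcal E$ be the event that

$$
\max_{c\in\mathcal L}|w_c|\le\theta,\qquad\tfrac12\Theta+\sum_{c\in\mathcal L:\ \varepsilon_c=\pm1}w_cw_c'\succeq\tfrac14I\quad\text{for both signs.}
$$

With $y=(y_c)_{c\in\mathcal L}$, we have $\sum_{\mathcal L}|w_c-x_c|^2\le|z-y|^2$ and $E|z-y|\le d\sqrt e$. Since $\sqrt{0.4}-0.1>1/2$, the event $\mathcal E$ holds whenever all of the following hold:

- $\max_c|x_c|\le\theta/2$;
- $|z-y|\le\theta/10$;
- both matrices $\tfrac12\Theta+\sum_{\mathcal L}1\{\varepsilon_c=\pm1\}x_cx_c'$ are within $1/10$ of their mean $I/2$.

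Use Markov's inequality, (3), and Lemma 3(2) for the vectors $1\{\varepsilon_c=\pm1\}x_c$. They give

$$
1-P(\mathcal E)\le2\ell^{1/q}/\theta+10d\sqrt e/\theta+40\ell^{2/q}\le Cd\,\theta .
$$

Now condition on $\mathcal M$ and $\varepsilon_{\mathcal L}$, which determine $\mathcal E$, $V(z)$, and $H(z)$. Work on $\mathcal E$ and evaluate everything at $v=z$. The vectors $a_+$ and $a_-$ are conditionally independent. Each is a sum of fixed vectors with fair signs, plus an independent $N(0,J\Theta J'/2)$ vector. Their covariance matrices add up to $V-\Lambda$. Also $V\succeq JJ'/2$, so $\|H\|\le2$. The conditional mean of $m^2$ is thus at most $\operatorname{tr}H\le2d$, and the third inequality in (5) fails with conditional probability at most $2\theta$.

Next take $g\in\mathbb R^d$ with $J'g\ne0$, and put $\lambda=\theta|J'g|$. On $\mathcal E$,

$$
(g'Jw_c)^2\le\min\{(g'B_cz_c)^2,\lambda^2\}.
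$$

For $X=g'a_\pm$, the quantity in braces in Lemma 2 is therefore at least $|J'g|^2/4$. Hence

$$
P\big(|g'a_\pm|\le\theta|J'g|\ \big|\ \mathcal M,\varepsilon_{\mathcal L}\big)\le C\theta.\tag{7}
$$

We use (7) twice.

First take $g=V^{-1}Jk$, where $k$ is a leading unit eigenvector of $H$. Then $g'a_\pm=k'b_\pm$ and $|J'g|=\|H\|>0$. Outside conditional probability $C\theta$, both $|b_+|$ and $|b_-|$ exceed $\theta\|H\|$. This gives the second inequality in (5).

Second, condition also on $a_-$ and take $g=V^{-1}a_-$. This shows that $\{b_-\ne0,\ |f|\le\theta|b_-|\}$ has conditional probability at most $C\theta$. The same holds with the two signs exchanged. Outside these events, $|f|>\theta\max(|b_+|,|b_-|)\ge\theta m/2$. This proves (6).

**Step 5: Moving from $z$ to $\hat y$.** Condition on $(A_c)_{c\in\mathcal L}$, $\varepsilon_{\mathcal L}$, $\xi$, and $\xi^\ast$. Stability and the sign of $f$ are determined by the signs of five polynomials in $v$:

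$$
\det V,\quad(\det V)f,\quad(\det V)^2(4f^2-\theta^2m^2),\quad(\det V)^2(dm^2-\theta^2\|H\|_F^2),\quad(\det V)^2(d-\theta m^2).
$$

Each has degree at most $4d$, and $(N_c)_{c\in\mathcal L}$ is conditionally standard normal. By Lemma 1, all five signs are constant on the ball of radius $\sigma e^{1/4}/d$ around $z$, except with probability $Cd^2e^{1/4}$. By (4), the probability that $\mathcal G$ holds and $\hat y$ lies outside this ball is at most $2d^2e^{1/4}$. Lemma 1 covers the whole ball, so the dependence of $\hat y$ on other clusters through the learners causes no difficulty.

Thus, outside probability $Cd^2\theta$, the event $\mathcal G$ holds, $V(\hat y)$ is nonsingular, and $\operatorname{sign}f(\hat y)=\operatorname{sign}f(z)$. This includes ties, where $f$ vanishes identically. If $J\ne0$, then by (6) we may also take $\hat y$ to be stable.

**Step 6: Removing the remaining perturbation.** If $J=0$, then $\hat f=f(\hat y)$. Otherwise put $\delta=\theta^{3/2}/(30d)$. By (4), $|u_+|+|u_-|+\|\Xi\|\le\delta$ outside a further event of probability $Cd^2\theta$. At the stable point $\hat y$, (5) gives

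$$
\delta\|H\|\le\frac{m\sqrt\theta}{30\sqrt d}\le\min(m,1/30).
$$

So $\Psi=\Xi(I+H\Xi)^{-1}$ exists and $\|\Psi\|\le2\delta$. The Woodbury identity gives $(V+J\Xi J')^{-1}=V^{-1}-V^{-1}J\Psi J'V^{-1}$. Consequently

$$
\hat f-f=u_+'b_-+b_+'u_-+u_+'Hu_--(b_++Hu_+)'\Psi(b_-+Hu_-).
$$

It follows that

$$
|\hat f-f|\le\delta m(3+8m)\le11\,\delta m\sqrt{d/\theta}<\theta m/2<|f| .
$$

In both cases, $P\{\operatorname{sign}\hat f\ne\operatorname{sign}f(z)\}\le Cd^2\theta$.

Finally, $p(\tau_0)=P(\hat f<0\mid\mathcal D)+U\,P(\hat f=0\mid\mathcal D)$. Hence $E|p(\tau_0)-p^\circ|\le Cd^2\theta$. Since $p^\circ$ is uniform, for every $\alpha$ and every $s>0$,

$$
|P\{p(\tau_0)\le\alpha\}-\alpha|\le s+Cd^2\theta/s .
$$

Taking $s=d\sqrt\theta$ proves (1). ∎

### A.4 Proof of Corollary 1

In case (a), $\Delta(1)\le\bar h$ by Proposition 1(2).

For case (b), put

$$
\beta(\sigma)=\sigma^{-1}\sup_{\varphi\in\mathcal F}\mathcal W\{\varphi,\ \varphi*N(0,\sigma^2I)\}.
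$$

We first show that $\beta(\sigma)\to0$ as $\sigma\to0$. Fix $\iota>0$. By compactness, each $\varphi\in\mathcal F$ is within $\iota$ in $L^1$ of one of finitely many smooth, compactly supported functions $\varphi_j$. For a 1-Lipschitz $\psi$, the heat equation and integration by parts give

$$
\Big|\int(\psi_\sigma-\psi)\varphi_j\Big|\le\frac{\sigma^2}2\int|\nabla\varphi_j| ,
$$

where $\psi_\sigma$ is as in Lemma 3. Replacing $\varphi_j$ by $\varphi$ adds at most $\sigma\sqrt d\,\iota$. Thus $\limsup_{\sigma\to0}\beta(\sigma)\le\sqrt d\,\iota$, and $\iota$ is arbitrary.

Now let $m=(G\min_cn_c)^{1/4}$. A cluster with $n_c\ge m$ has $\gamma_c(\sigma)\le\bar\gamma(m)/\sigma+\beta(\sigma)$. If a cluster has $n_c<m$, then $G>m^3$ and $\Sigma_c\preceq\kappa^2m^2\Sigma_l$ for every $l$. Proposition 1(3) then gives $h_c\le2\kappa^2d/m$.

Hence $\limsup_n\sup_{\mathcal P_n}\{\Delta(\sigma)+\rho/\sigma\}\le\beta(\sigma)$ for each fixed $\sigma$. Apply Theorem 1 and let $\sigma\to0$. ∎

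### A.5 Proofs of Propositions 3 and 4

*Proposition 3, part 1.* Bentkus (2005) proves the following. If $X_c$ are independent centered vectors in $\mathbb R^d$ with total covariance $I$, then

$$
\Big|P\Big(\sum_cX_c\in\mathcal A\Big)-P(N\in\mathcal A)\Big|\le Cd^{1/4}\sum_cE|X_c|^3
$$

for every convex set $\mathcal A$. Apply this, given the data, to open and closed balls and to $X_c=\varepsilon_c\{\sum_l\hat S_l(t)\hat S_l(t)'\}^{-1/2}\hat S_c(t)$. Here $|X_c|^2=\hat h_c(t)$ and $\sum_c\hat h_c(t)=d$, which gives the claim.

*Part 2.* By D3, $\Sigma=\sum_c\Sigma_c$ is nonsingular. The $q$th moments of $x_c=\Sigma^{-1/2}S_c$ sum to at most $Md\bar h^{q/2-1}\to0$. With $\hat x_c=\Sigma^{-1/2}\hat S_c$, D2 gives $E1_{\mathcal G}\sum|\hat x_c-x_c|^2\le d\rho^2$. Together with Lemma 3(2), this shows that $\max_c|\hat x_c|\to0$ and $\sum\hat x_c\hat x_c'\to I$ in probability, uniformly. Hence $\max_c\hat h_c(\tau_0)\to0$ in the same sense. Part 1 and Corollary 1 give the claim.

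*Part 3.* Run the construction in A.3 with $\sigma=1$, $A_c=0$, and $e=\rho+\max_c\min\{\mathcal W(y_c,N),h_c\}$. Let $x=\chi^2_{1,1-\alpha}$ and fix $0<x'<x$.

Apply the argument of Step 5 to the polynomials $3V-J^2$ and $(a_++a_-)^2-x'V$. The first is positive at $z$ on $\mathcal E$, and almost surely if $J=0$. So, with probability tending to one, $T\le x'$ implies

$$
\sqrt{\mathrm{AR}(\tau_0)}\le\frac{\sqrt{x'}+\sqrt3\,\delta}{\sqrt{1-3\delta}}<\sqrt x .
$$

It remains to bound $P(T>x')$. Split $J\xi$ into $j$ independent normal pieces of equal variance and let $j\to\infty$. This exhibits $T$ as a limit in law of ratios $T_k=(\sum_{l\le k}X_l)^2/\sum_{l\le k}X_l^2$ of independent centered normals, with $k\to\infty$.

Bakirov and Székely (2006) prove that the two-sided Student test with $k-1$ degrees of freedom keeps its level for such variables, whatever their variances, at every level $\alpha'\le0.083$. See also Ibragimov and Müller (2010, Theorem 1). The squared Student statistic is $(k-1)T_k/(k-T_k)$, and the squared critical value tends to $\chi^2_{1,1-\alpha'}$. Hence $P(T>x')\le\alpha'$ whenever $\chi^2_{1,1-\alpha'}<x'$. Let $x'\uparrow x$ and $\alpha'\downarrow\alpha$. ∎

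*Proposition 4.* Denote the scores by $X_c$. Under the null hypothesis they form a full-rank exponential family, with complete sufficient statistic $(X_cX_c')_c$. An exact test therefore has conditional mean $\alpha$ given this statistic. This is the first claim.

An invariant test depends on the $G\times d$ score matrix $X$ only through its column space. Consider an alternative with common mean $m\ne0$, and normalize the common covariance to $I$. Its likelihood ratio against the i.i.d. $N(0,I)$ law is proportional to $\exp(m'\sum_cX_c)$.

Under that law, and given the column space, $\sum_cX_c$ is distributed as $\sqrt{\mathrm{AR}}\,\Omega^{1/2}u$. Here $\Omega$ is a standard Wishart matrix with $G$ degrees of freedom, and $u$ is independent of $\Omega$ and uniform on the unit sphere. The likelihood ratio of the column space is therefore proportional to $L(\mathrm{AR})$, where

$$
L(x)=E\cosh\big(\sqrt x\,m'\Omega^{1/2}u\big)
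$$

is increasing. Subject to averaging to $\alpha$ on each sign-change orbit, power is maximized by rejecting for the largest values of AR on the orbit. This is the test $p\le\alpha$, which is itself exact and invariant. ∎

## References

Bakirov, N. K., and G. J. Székely (2006). Student's t-test for Gaussian scale mixtures. *Journal of Mathematical Sciences* 139, 6497–6505.

Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory of Probability and Its Applications* 49, 311–323.

Canay, I. A., J. P. Romano, and A. M. Shaikh (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* 85, 1013–1030.

Canay, I. A., A. Santos, and A. M. Shaikh (2021). The wild bootstrap with a "small" number of "large" clusters. *Review of Economics and Statistics* 103, 346–363.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

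Chiang, H. D., Y. Sasaki, and Y. Wang (2023). Genuinely robust inference for clustered data. arXiv:2308.10138.

Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford (2015). Uniform sampling for matrix approximation. *Innovations in Theoretical Computer Science*.

Djogbenou, A. A., J. G. MacKinnon, and M. Ø. Nielsen (2019). Asymptotic theory and wild bootstrap inference with clustered errors. *Journal of Econometrics* 212, 393–412.

Esseen, C.-G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 5, 210–216.

Halkiewicz, S. M. S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.

Hansen, B. E., and S. Lee (2019). Asymptotic theory for clustered samples. *Journal of Econometrics* 210, 268–290.

Huo, Z., J. Wu, and X. Guo (2026). High-dimensional instrumental variable tests with clustered data. arXiv:2612.04992.

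Ibragimov, R., and U. K. Müller (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics* 28, 453–468.

Kane, D. M. (2014). The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity* 23, 151–175.

Kelley, Z., and R. Meka (2022). Random restrictions and PRGs for PTFs in Gaussian space. *Computational Complexity Conference*. arXiv:2103.14134.

Lehmann, E. L., and C. Stein (1949). On the theory of some non-parametric hypotheses. *Annals of Mathematical Statistics* 20, 28–45.

Ligtenberg, J. W. (2023). Inference in clustered IV models with many and weak instruments. arXiv:2306.08559.

Ma, Y. (2026). Identification-robust inference for the LATE with high-dimensional covariates. *Journal of Econometrics*.

Meng, A. (2026). Weak-instrument inference and model diagnostics in double machine learning for linear instrumental variable models. arXiv:2611.10863.

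Romano, J. P. (1990). On the behavior of randomization tests without a group invariance assumption. *Journal of the American Statistical Association* 85, 686–692.

Toulis, P. (2019). Asymptotic validity and finite-sample properties of approximate randomization tests. arXiv:1908.04218.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Wang, W., and Y. Zhang (2024). Wild bootstrap inference for instrumental variables regressions with weak and few clusters. *Journal of Econometrics* 241. arXiv:2108.13707.
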